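\documentclass{article}
\usepackage[sort,numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\usepackage[ruled]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Robust Fairness for the Price of an Audit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what it costs to be fair on a deployment distribution that is known only to lie in a convex set, such as a set of reweightings or a divergence ball. For a classifier fixed in advance, the cost can be all of its accuracy: on every dataset, demographic parity under small reweightings leaves almost no advantage over a constant. We show that a small deployment sample removes this cost. With $k$ groups, $O(k\log(1/\alpha)/\alpha^2)$ labeled examples suffice to come within $\alpha$ of the worst-case fairness and accuracy of a learner who is told the deployment distribution. This number depends on neither the hypothesis class nor the set of shifts. Up to the logarithm, it is the number needed to audit one fixed classifier. The guarantee holds simultaneously for all criteria defined by the groups' confusion matrices, convex or not, and the bound is optimal for such a guarantee. For real-valued scores the optimal number is $\Theta(k/\alpha^3)$. For demographic parity alone it is $\Theta(k/\alpha^2)$, and no deployment labels are needed.
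\end{abstract}

\section{Introduction}
Classifiers that decide on loans or bail are seldom used on the population that supplied their training data, and their fairness may not survive the move. \citet{MDJWH20} showed that a barely visible reweighting of the COMPAS dataset makes a fair classifier unfair. They proposed to train one classifier that is fair on a whole set $\WW$ of reweightings and has the least worst-case error. Their experiments pointed to an inherent trade-off between this robustness and accuracy. They left open the treatment of $f$-divergence and Wasserstein balls, and of other notions of fairness.

A small example shows how severe the trade-off is. Take two equal groups, each half positive, with a feature that reveals the label. The perfect classifier satisfies demographic parity (DP). Now let every weight change by at most $20\%$. Any classifier whose DP gap stays below $0.01$ on all these distributions has error at least $40\%$ (Theorem~\ref{thm:fixed}). Yet each of the distributions has an exactly fair classifier with error at most $10\%$. Most of the loss comes from not knowing which distribution we will face.

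How much must we learn about the deployment distribution to recover this loss? Retraining needs a sample proportional to the VC dimension of the model, and estimating the weights can need more. We show that it is enough to collect about as much data as an auditor would use to check a single classifier.

\medskip\noindent\textbf{Contributions}: Our benchmark is an \emph{informed learner}, who is told the deployment distribution $Q\in\WW$ and is judged in the worst case over $\WW$. No method has a better worst case.
\begin{itemize}
\item For any convex $\WW$ and a hypothesis class of any capacity, $O(k\log(1/\alpha)/\alpha^2)$ examples from $Q$ suffice to match the informed learner within $\alpha$ (Theorem~\ref{thm:main}). One ensemble serves every criterion on the confusion matrices, including non-convex ones such as predictive parity. Only its mixing weights depend on the criterion. The same theorem covers criteria on scores, such as calibration.
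\item For reweightings and $f$-divergence balls, the algorithm can be run from a finite training set with a cost-sensitive classification oracle (Theorem~\ref{thm:oracle}). For DP, $O(k/\alpha^2)$ \emph{unlabeled} deployment examples suffice (Theorem~\ref{thm:dp}).
\item Without deployment data, the trade-off observed in \cite{MDJWH20} is unavoidable (Theorem~\ref{thm:fixed}). With such data, our sample bounds are optimal, already for weights within $1\pm O(\alpha)$ (Theorem~\ref{thm:lower}).
\end{itemize}

\noindent\textbf{Related Work}: Most work on fairness under shift trains or certifies one classifier for a whole family of distributions \cite{MDJWH20,TNKB20,GMB22,CRWL22,TLC26}. \citet{CMV21} give an example where doing so over a total variation ball leads to error near $1/2$. \citet{AA26} show that DP drifts when group prevalences change, and the first part of Theorem~\ref{thm:fixed} quantifies the same mechanism. They also repair the drift with unlabeled target data under that shift model, and \citet{RLMZ21} use such data under covariate shift.

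General transfer guarantees, with or without constraints, have target-sample terms that depend on the capacity of the class \cite{SWB19,HK19,KDNK25}. Some of them compete with the best classifier for the actual target, which is a stronger benchmark than ours. \citet{CGJ19} make constraint violations independent of capacity by using two samples, but from the same distribution. Also for a single distribution, \citet{NRSA15} optimize over the convex set of achievable confusion matrices, and \citet{HLRY23} build one predictor for many group objectives and constraints.

Our technique draws on two lines of work. Blackwell's approachability theorem \cite{Bla56} reaches a \emph{convex} target whenever an informed player can, and \citet{CGS21} apply it to fair online learning. Theorem~\ref{thm:dp} follows that pattern. Support functions and proxies for the opponent appear in \cite{MPS14} and \cite{BS15}, respectively. Closer still is hypothesis selection, where \citet{BKM19} look for a proxy distribution that is no farther than the truth from any candidate (see also \cite{BBEKM21}). \citet{KST26} and \citet{AAC26} find one with the optimal sample size by multiplicative weights, and \cite{KST26} notes that the method extends to other convex Lipschitz functionals. Our one-sample-per-round update is the one in \cite{KST26}. We apply it to the support function of the set of achievable outcomes, with the proxy confined to $\WW$. The resulting inequalities amount to an inclusion of sets, and this is what lets us treat arbitrary non-convex criteria.

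\section{Problem and Definitions}
An example is $z=(x,a,y)$, with features $x$, a protected group $a\in[k]$ where $k\ge2$, and a label $y\in\{0,1\}$. A hypothesis $h\in\HH$ outputs a prediction $\hat y=h(x,a)$, and it may ignore $a$. A randomized classifier is a finitely supported mixture $f\in\Delta(\HH)$. Its \emph{outcome} $\tau(f,Q)$ is the law of $(z,h(x,a))$ for independent $z\sim Q$ and $h\sim f$. This is affine in $f$ and in $Q$. We write $\ip{u}{\nu}=\int u\,d\nu$, and assume that all functions and algorithms are measurable.

An \emph{audit class} $\UU$ is a convex set of tests $u(z,\hat y)\in[-1,1]$ with $\UU=-\UU$. It defines the seminorm $\|\nu\|=\sup_{u\in\UU}\ip{u}{\nu}$, and $\dist$ refers to this seminorm. Let $N(\gamma)$ be the least size of a $\gamma$-net $U\subseteq\UU$ in the supremum norm, which we assume finite. There are two main examples.
\begin{itemize}
\item \textbf{Tables.} Here $\hat y\in\{0,1\}$ and $\UU$ consists of all $[-1,1]$-valued functions of $(a,y,\hat y)$. The distance is the $\ell_1$ distance between confusion tables with $4k$ cells, and $N(\gamma)\le\lceil1/\gamma\rceil^{4k}$.
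\item \textbf{Scores.} Here $\hat y\in[0,1]$, and the tests are also required to be $1$-Lipschitz in $\hat y$. Then $\ln N(\gamma)=O(k/\gamma)$ \cite[Chapter~5]{Wai19}.
\end{itemize}

A \emph{criterion} is an arbitrary set $F$ of laws of $(z,\hat y)$. Tables express DP, equalized odds \cite{HPS16}, predictive parity, budgets, and any combination of these. Scores express calibration within groups and parity of score distributions. For example, let $R_a(f,Q)=\Pr(\hat y=1\mid a)$ under $\tau(f,Q)$. The DP gap is $\max_{a,b}|R_a-R_b|$, over groups of positive mass. As in \cite{ABDLW18}, this is the gap of the mixture. It is at most the average gap of the components.

Closeness of tables controls such conditional rates. If $E\subseteq G$ are sets of cells and $\tau(G)>\|\tau-\tau'\|$, then the test $\one_E-\tau'(E\mid G)\one_G$ gives
\begin{equation}\label{eq:rates}
|\tau(E\mid G)-\tau'(E\mid G)|\le\|\tau-\tau'\|/\tau(G).
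\end{equation}

Let $\WW$ be a convex set of distributions. A criterion $F$ is \emph{attainable} if every $Q\in\WW$ has its own $f\in\Delta(\HH)$ with $\tau(f,Q)\in F$. For an objective $\Psi$, such as the error $\err(f,Q)=\Pr(\hat y\ne y)$, the value of the informed learner is
\begin{equation}\label{eq:value}
V(F,\Psi)=\sup_{Q\in\WW}\ \inf\{\Psi(\tau(f,Q)):f\in\Delta(\HH),\ \tau(f,Q)\in F\}.
\end{equation}
The min-max problem of \cite{MDJWH20} uses the same classifier for all $Q$, so its value is at least $V$. Our goal is to reach $V$ from $m$ independent examples drawn from an unknown $Q\in\WW$.

\section{Design}
We first reduce the problem to distributionally robust optimization without constraints. We then implement that step from training data. Finally, we remove the need for deployment labels in the case of DP. All omitted proofs are in the appendix.

\subsection{Meta Algorithm}
The outcomes achievable on $Q$ form a convex set $K(Q)=\{\tau(f,Q):f\in\Delta(\HH)\}$, with support function
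\[
s(u,Q)=\sup_{h\in\HH}\ip{u}{\tau(h,Q)}.
\]
A small sample cannot estimate $K(Q)$. Instead we build an ensemble whose outcomes \emph{on $Q$} nearly cover $K(Q')$ for \emph{some} $Q'\in\WW$. This is enough, because every attainable criterion meets $K(Q')$. It is possible because $s(u,\cdot)$ is convex. We use the following subroutine.

\begin{definition}\label{def:oracle}
A $\beta$-approximate robust oracle takes a probability vector $\theta$ on a finite set $U\subseteq\UU$. It returns $f_u\in\Delta(\HH)$ and $b_u\in[-1,1]$ for each $u\in U$ such that
\begin{align}
&\textstyle\sum_u\theta_u\ip{u}{\tau(f_u,Q)}\ge\sum_u\theta_ub_u-\beta\quad\text{for all }Q\in\WW,\tag{O1}\\
&\text{some }Q^\circ\in\WW\text{ has }s(u,Q^\circ)\le b_u+\beta\quad\text{for all }u\in U.\tag{O2}
\end{align}
\end{definition}

The oracle uses no deployment data and knows nothing about fairness.

\begin{lemma}\label{lem:exists}
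Such an oracle exists for every $\beta>0$ if $\HH$ is finite, or if $\WW$ is compact in a Hausdorff topology in which every map $Q\mapsto\ip{u}{\tau(h,Q)}$ is continuous.
\end{lemma}

This covers every convex $\WW$, Wasserstein balls included, with a finite class of any size. It also covers every class with any closed convex $\WW$ on a finite domain.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{Deployment sample $z_1,\dots,z_m$; a $\gamma$-net $U$ of size $N(\gamma)$; a $\gamma$-approximate robust oracle.}
\For{$t=1,\dots,m$}{
Set $\theta_{t,u}\propto\exp\big(\gamma\sum_{j<t}d_{j,u}\big)$ for $u\in U$\;
Obtain $(f_{t,u},b_{t,u})_{u\in U}$ from the oracle on input $\theta_t$\;
Let $\tau_{t,u}$ be the outcome of $f_{t,u}$ on the point mass at $z_t$, and set $d_{t,u}=b_{t,u}-\ip{u}{\tau_{t,u}}$\;
}
\KwOut{Classifiers $\bar f_u=\frac1m\sum_tf_{t,u}$ and estimates $\hat\tau_u=\frac1m\sum_t\tau_{t,u}$, for $u\in U$.}
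\caption{Meta Algorithm\label{alg:meta}}
\end{algorithm}

For mixing weights $q\in\Delta(U)$, write $\bar f_q=\sum_uq_u\bar f_u$ and $\hat\tau_q=\sum_uq_u\hat\tau_u$.

\begin{theorem}\label{thm:main}
Let $\WW$ be convex, let $\alpha,\delta\in(0,1)$, and run Algorithm~\ref{alg:meta} with $\gamma=\alpha/12$ on
\[
m\ge\frac{2}{\gamma^2}\ln\frac{2N(\gamma)^2}{\delta}
\]
independent examples from a distribution $Q$. With probability at least $1-\delta$, both of the following hold.
\begin{enumerate}
\item[(i)] $\|\hat\tau_q-\tau(\bar f_q,Q)\|\le\alpha/4$ for every $q\in\Delta(U)$.
\item[(ii)] If $Q\in\WW$, there is $Q'\in\WW$ such that every $f\in\Delta(\HH)$ has some $q\in\Delta(U)$ with $\|\hat\tau_q-\tau(f,Q')\|\le3\alpha/4$.
\end{enumerate}
The sample size is $O\big((k\log(2/\alpha)+\log(1/\delta))/\alpha^2\big)$ for tables and $O\big((k/\alpha+\log(1/\delta))/\alpha^2\big)$ for scores.
\end{theorem}

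\begin{corollary}\label{cor:all}
Let $Q\in\WW$. On the event of Theorem~\ref{thm:main}, the following holds for all attainable criteria $F$ and all objectives $\Psi$ that are $1$-Lipschitz in $\|\cdot\|$. If $q$ minimizes $\Psi(\hat\tau_q)$ subject to $\dist(\hat\tau_q,F)\le3\alpha/4$, then
\[
\dist(\tau(\bar f_q,Q),F)\le\alpha\qquad\text{and}\qquad\Psi(\tau(\bar f_q,Q))\le V(F,\Psi)+\alpha .
\]
\end{corollary}

Indeed, by (ii), each $f$ with $\tau(f,Q')\in F$ yields feasible weights with objective at most $\Psi(\tau(f,Q'))+3\alpha/4$. The feasible set is therefore nonempty and compact, and the minimum is at most $V+3\alpha/4$. Part (i) adds $\alpha/4$ to both bounds.

For example, let $F$ require a gap of at most $\eps$ in DP, equalized odds or predictive parity. If the conditioning events have probability at least $\pi>\alpha$, then by \eqref{eq:rates} the deployed classifier has gap at most $\eps+2\alpha/\pi$.

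Three remarks are in order. First, part (i) holds even if $Q\notin\WW$, so a misspecified $\WW$ does not lead to false certificates. Second, the size of the shift need not be known. Run the algorithm on the same sample for $\WW_1\subseteq\dots\subseteq\WW_J$, with $\delta/J$ in place of $\delta$, and pool the ensembles. The rule of Corollary~\ref{cor:all} then attains the value of the smallest $\WW_j$ containing $Q$. Third, convexity cannot be dropped. If $\WW$ is the set of all distributions realizable by $\HH$, zero error is attainable, and approaching it is PAC learning, whose cost grows with the VC dimension.

\subsection{Approximate Robust Oracle}
Let $z'_1,\dots,z'_n$ be a training set with $n\ge2$, and identify a weight vector with the distribution it defines. Algorithm~\ref{alg:oracle} plays a no-regret learner over the weights against best responses, as in \cite{CLSS17,MDJWH20}. For binary predictions, each best response is one cost-sensitive classification problem.

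\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{$\theta\in\Delta(U)$; a closed convex set of weights $\WW$; $T=\lceil4\beta^{-2}\ln n\rceil$.}
\For{$j=1,\dots,T$}{
$w_j=\argmin_{w\in\WW}\ \sqrt{(\ln n)/T}\sum_{l<j}w\cdot c_l+\sum_iw(i)\ln w(i)$\;
$h_{j,u}\in\argmax_{h\in\HH}\ip{u}{\tau(h,w_j)}$ for each $u\in U$\;
$c_j(i)=\sum_u\theta_u\,u(z'_i,h_{j,u}(x'_i,a'_i))$ for each $i\in[n]$\;
}
\KwOut{$f_u$, the uniform mixture of $h_{1,u},\dots,h_{T,u}$, and $b_u=\frac1T\sum_js(u,w_j)$.}
\caption{Approximate Robust Oracle\label{alg:oracle}}
\end{algorithm}

To go beyond the training points, we consider balls around the unknown training population $P$. Let $\phi:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous with $\phi(1)=0$, let $B\ge1$, and put
\[
\WW(P)=\{wP:\ 0\le w\le B,\ \E_Pw=1,\ \E_P\phi(w)\le1\}.
\]
The radius is absorbed into $\phi$. One instance is the box $\WW_\rho(P)$ of densities $1-\rho\le w\le1+\rho$.

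\begin{theorem}\label{thm:oracle}
\begin{enumerate}
\item[(a)] For every closed convex set of weights, Algorithm~\ref{alg:oracle} is a $\beta$-approximate robust oracle. It computes $O(|U|\beta^{-2}\log n)$ best responses.
\item[(b)] Consider tables, and let $\HH$ have VC dimension $d$. Let $\hat P$ be the empirical distribution of $n\ge CB^2(d+k+\log(1/\delta))/\beta^2$ independent examples from $P$, where $C$ is an absolute constant. With probability at least $1-\delta$, Algorithm~\ref{alg:oracle}, run on $\WW(\hat P)$ with parameter $\beta/2$, is a $\beta$-approximate robust oracle for $\WW(P)$ on all inputs.
\end{enumerate}
\end{theorem}

Thus the capacity of the class is paid for by training data alone. For fixed $k$, the total number of cost-sensitive calls is polynomial in $1/\alpha$, $\log n$ and $\log(1/\delta)$. It is exponential in $k$.

The cap $B$ is no restriction when $\phi(t)/t\to\infty$, as for the KL and $\chi^2$ divergences. Cutting a density at $B$ removes mass at most $e_B=\sup_{t>B}t/\phi(t)$. Adding it back in proportion to $(1-w)_+$ does not increase $\E_P\phi(w)$. Hence a $\beta$-approximate oracle for the capped ball is $(\beta+2e_B)$-approximate for the full ball.

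\subsection{Demographic Parity without Deployment Labels}
Assume that predictions are binary and that $\HH$ contains a constant. For $\eps\in[0,1]$, let $V_\eps$ be the value \eqref{eq:value} for the error subject to a DP gap of at most $\eps$. Define
\[
\viol_\eps(f,Q)=\min_{r\in[0,1]}\sum_aQ(a)\big(|R_a(f,Q)-r|-\eps/2\big)_+ .
\]
This vanishes exactly when the gap is at most $\eps$. An \emph{override} replaces the prediction by a constant with some probability, where both the constant and the probability depend only on the group.

\begin{theorem}\label{thm:dp}
Under the assumptions of Lemma~\ref{lem:exists} for tables, there is an algorithm that uses $O((k+\log(1/\delta))/\alpha^2)$ unlabeled examples $(x,a)$ from $Q\in\WW$ and outputs a classifier $f$ such that, with probability at least $1-\delta$,
\[
\err(f,Q)\le V_\eps+\alpha\qquad\text{and}\qquad\viol_\eps(f,Q)\le\alpha .
\]
The classifier is a mixture over $\HH$ followed by an override. In the settings of Theorem~\ref{thm:oracle}, the algorithm makes $O(\alpha^{-2}\log n)$ cost-sensitive calls per example.
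\end{theorem}

\section{Lower Bounds}
We first show that deployment data are necessary. The proof uses only weights that preserve the group proportions, which are the perturbations tested in \cite{MDJWH20}.

\begin{theorem}\label{thm:fixed}
Let $P$ be any distribution in which all groups have positive mass, let $p=P(y=1)$, and let $\rho\in(0,1)$. Let $f$ be any randomized binary classifier.
\begin{enumerate}
\item[(a)] If $f$ has DP gap at most $\eps$ on all of $\WW_\rho(P)$, then $\err(f,P)\ge\min\{p,1-p\}-2\eps/\rho$.
\item[(b)] Suppose that $P(y=1\mid x,a)\ge\kappa>0$ almost surely. If the groups' true positive rates differ by at most $\eps$ on all of $\WW_\rho(P)$, then $\err(f,P)\ge\min\{p,1-p\}-\eps/(\kappa\rho)$.
\end{enumerate}
\end{theorem}

Here $\min\{p,1-p\}$ is the error of the best constant. The informed learner does far better. Suppose that $\Delta(\HH)$ is closed under overrides, and that $f\in\Delta(\HH)$ accepts every group at rate $r$ under $P$. For $Q=wP\in\WW_\rho(P)$, an override restores these rates by changing a fraction $\sum_a|\E_P[(w-1)(\hat y-r)\one_a]|\le\rho$ of the predictions. So $V_0\le\err(f,P)+2\rho$, and Theorem~\ref{thm:dp} reaches this error up to $\alpha$.

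Next we show that the sample sizes are optimal. Call a learner \emph{$\alpha$-universal} if its sample determines a classifier $f_F\in\Delta(\HH)$ for each criterion $F$, with the following property. For every $Q\in\WW$, with probability at least $2/3$, we have $\dist(\tau(f_F,Q),F)\le\alpha$ for all attainable $F$.

\begin{theorem}\label{thm:lower}
There are constants $c,\alpha_0>0$ such that, for all $k\ge2$ and $\alpha\le\alpha_0$, each statement below holds for some $P$, some finite $\HH$ and some convex $\WW\subseteq\WW_{40\alpha}(P)$, all known to the learner.
\begin{enumerate}
\item[(a)] For tables, an $\alpha$-universal learner needs $m\ge ck\log(1/\alpha)/\alpha^2$.
\item[(b)] For scores, an $\alpha$-universal learner needs $m\ge ck/\alpha^3$.
\item[(c)] Meeting the guarantee of Theorem~\ref{thm:dp} with $\eps=0$ and $\delta=1/3$ needs $m\ge ck/\alpha^2$, even with labels and with arbitrary output classifiers.
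\end{enumerate}
\end{theorem}

\section{Conclusion and Future Work}
The trade-off between robust fairness and accuracy is inherent for a classifier fixed before deployment. Over any convex set of shifts, a deployment sample of about the size of an audit removes it, for all criteria at once and regardless of the size of the model. Our guarantees compare with the informed learner's worst case over $\WW$, and they use randomized classifiers. Two questions remain. For a single non-convex criterion on tables, chosen in advance, we do not know whether the factor $\log(1/\alpha)$ is needed. We also do not know which non-convex criteria allow a running time polynomial in $k$.

\appendix
\section{Appendix}
We use the following minimax theorem \cite{Fan53}. Let $C$ and $D$ be convex sets, with $C$ compact and Hausdorff. If $g:C\times D\to\mathbb R$ is affine in each argument and continuous in the first, then $\min_C\sup_Dg=\sup_D\min_Cg$. The same applies to $-g$.

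\subsection{Proof of Lemma \ref{lem:exists}}
The function $G((f_u)_u,Q)=\sum_u\theta_u\ip{u}{\tau(f_u,Q)}$ is affine in each argument. Under either assumption, one of $\Delta(\HH)^U$ and $\WW$ is compact and $G$ is continuous on it. Hence
\[
\sup_{(f_u)}\inf_{Q\in\WW}G=\inf_{Q\in\WW}\sum_u\theta_us(u,Q).
\]
Choose $(f_u)$ within $\beta/2$ of the supremum on the left, and $Q^\circ$ within $\beta/2$ of the infimum on the right. Then $b_u=s(u,Q^\circ)$ satisfies (O1) and (O2). \qed

\subsection{Proof of Theorem \ref{thm:main}}
Write $N=N(\gamma)$, and let $\E_t$ denote expectation given everything that precedes the reading of $z_t$. In particular, $\theta_t$, $f_{t,u}$ and $b_{t,u}$ are fixed under $\E_t$. Replacing a test by its nearest point in $U$ changes its integral against a difference of two probability measures by at most $2\gamma$.

\emph{Part (i).} Fix $u,v\in U$. The variable $\ip{v}{\tau_{t,u}}$ lies in $[-1,1]$ and has conditional mean $\ip{v}{\tau(f_{t,u},Q)}$. By the Azuma--Hoeffding inequality,
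\[
\Pr\big[\ip{v}{\hat\tau_u-\tau(\bar f_u,Q)}>\gamma\big]\le e^{-m\gamma^2/2}\le\delta/(2N^2).
\]
So with probability at least $1-\delta/2$ we have $\|\hat\tau_u-\tau(\bar f_u,Q)\|\le3\gamma=\alpha/4$ for all $u\in U$. The triangle inequality extends this to all $q$.

\emph{Part (ii).} Since $Q\in\WW$, property (O1) gives $\E_t\sum_u\theta_{t,u}d_{t,u}\le\gamma$. Let $\Phi_t=\sum_u\exp(\gamma\sum_{j\le t}d_{j,u})$, so that $\Phi_0=N$. We have $|d_{t,u}|\le2$, and $e^x\le1+x+x^2$ for $|x|\le1$. Therefore
\[
\E_t\Phi_t=\Phi_{t-1}\,\E_t\sum_u\theta_{t,u}e^{\gamma d_{t,u}}\le(1+5\gamma^2)\,\Phi_{t-1}.
\]
By Markov's inequality, $\Phi_m\le(2N/\delta)e^{5\gamma^2m}$ with probability at least $1-\delta/2$. On this event, every $u\in U$ satisfies
\[
\frac1m\sum_tb_{t,u}-\ip{u}{\hat\tau_u}=\frac1m\sum_td_{t,u}\le5\gamma+\frac{\ln(2N/\delta)}{\gamma m}\le6\gamma .
\]
Let $Q_t^\circ$ witness (O2) in round $t$, and put $Q'=\frac1m\sum_tQ^\circ_t$. Then $Q'\in\WW$ because $\WW$ is convex. The function $s(u,\cdot)$ is a supremum of affine functions, so it is convex, and
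\begin{equation}\label{eq:support}
s(u,Q')\le\frac1m\sum_ts(u,Q_t^\circ)\le\ip{u}{\hat\tau_u}+7\gamma\qquad\text{for all }u\in U.
\end{equation}
Now fix any $f\in\Delta(\HH)$ and write $\tau'=\tau(f,Q')$. For $v\in\UU$ with nearest net point $u$, inequality \eqref{eq:support} gives
\[
\ip{v}{\tau'-\hat\tau_u}\le\ip{u}{\tau'-\hat\tau_u}+2\gamma\le s(u,Q')-\ip{u}{\hat\tau_u}+2\gamma\le9\gamma .
\]
The minimax theorem on $\Delta(U)\times\UU$ now yields
\[
\min_q\|\tau'-\hat\tau_q\|=\sup_{v\in\UU}\min_{u\in U}\ip{v}{\tau'-\hat\tau_u}\le9\gamma=3\alpha/4 .
\]
A union bound over the two events completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:oracle}}
\emph{Part (a).} Consider Follow the Regularized Leader on a convex set, with step size $\eta$ and linear costs in $[-1,1]^n$. If the regularizer is $1$-strongly convex in $\ell_1$ and has range at most $D$, its regret is at most $D/\eta+\eta T$ \cite[Theorem~2.11]{SS12}. Negative entropy satisfies this with $D=\ln n$. So for all $w\in\WW$,
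\[
\sum_u\theta_ub_u=\frac1T\sum_jw_j\cdot c_j\le\frac1T\sum_jw\cdot c_j+2\sqrt{\frac{\ln n}{T}}\le\sum_u\theta_u\ip{u}{\tau(f_u,w)}+\beta .
\]
This is (O1). By convexity, $\bar w=\frac1T\sum_jw_j\in\WW$ satisfies $s(u,\bar w)\le b_u$ for all $u$, which gives (O2).

\emph{Part (b).} For a function $g$ with values in $[-1,1]$, let $L_P(g)=\inf_{Q\in\WW(P)}\E_Qg$.

\begin{lemma}\label{lem:transfer}
For any $P$ and $P'$, $\ |L_P(g)-L_{P'}(g)|\le B\sup_{c\in[-1,1]}|\E_P(c-g)_+-\E_{P'}(c-g)_+|$.
\end{lemma}
\begin{proof}
Let $g_P$ be the quantile function of $g$ under $P$. We claim that $L_P(g)=\inf_\omega\int_0^1\omega g_P$, over non-increasing $\omega:(0,1)\to[0,B]$ with $\int\omega=1$ and $\int\phi(\omega)\le1$. Given a feasible density $w$, its decreasing rearrangement is such an $\omega$, and $\E_P[wg]\ge\int\omega g_P$ by the rearrangement inequality. Conversely, given $\omega$, couple $z\sim P$ with a uniform $S\in(0,1)$ such that $g(z)=g_P(S)$. Then $w=\E[\omega(S)\mid z]$ is feasible by Jensen's inequality, and $\E_P[wg]=\int\omega g_P$. This proves the claim.

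The set of admissible $\omega$ does not depend on $P$. Each one equals $\int_0^B\one\{\omega>l\}\,dl$, and its level sets are initial intervals. So the difference in the lemma is at most $B\sup_t|\int_0^t(g_P-g_{P'})|$. Finally, $\int_0^tg_P=\max_{c\in[-1,1]}\{ct-\E_P(c-g)_+\}$.
\end{proof}

Let $\mathcal G$ consist of the functions $z\mapsto u(a,y,h(x,a))$ with $h\in\HH$ and $u\in\{\pm1\}^{4k}$. Its convex hull contains these functions for all $u\in\UU$. For any probability measure, the $L_2$ covering number of a class of VC dimension $d$ at scale $t\le1$ is $(2/t)^{O(d)}$. That of $\mathcal G$ is therefore at most $16^k(2/t)^{O(d)}$. By Dudley's integral, $\mathcal G$ and hence $\conv\mathcal G$ have Rademacher complexity $O(\sqrt{(d+k)/n})$. Shifting by $c\in[-1,1]$ adds $O(1/\sqrt n)$, and $(\cdot)_+$ is $1$-Lipschitz. Symmetrization, contraction and the bounded differences inequality (see \cite[Chapters~4 and~5]{Wai19} for all of these) give, with probability at least $1-\delta$,
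\[
\sup_{g\in\conv\mathcal G,\ c\in[-1,1]}|\E_P(c-g)_+-\E_{\hat P}(c-g)_+|=O\Big(\sqrt{(d+k+\log(1/\delta))/n}\Big).
\]
For $C$ large enough, Lemma~\ref{lem:transfer} then gives $|L_P(g)-L_{\hat P}(g)|\le\beta/2$ for all $g\in\conv\mathcal G$. We work on this event.

The left side of (O1) is $\E_Qg$ for some $g\in\conv\mathcal G$. So (O1) passes from $\WW(\hat P)$ to $\WW(P)$ with an additional loss of $\beta/2$.

For (O2), let $\mu$ be a finitely supported distribution on pairs $(u,h)\in U\times\HH$. Put $g_\mu(z)=\E_\mu u(a,y,h(x,a))$ and $b_\mu=\E_\mu b_u$. With $\bar w\in\WW(\hat P)$ from part (a),
\[
L_P(g_\mu)\le L_{\hat P}(g_\mu)+\beta/2\le\E_{\bar w}g_\mu+\beta/2\le b_\mu+\beta/2 .
\]
The densities of $\WW(P)$ form a bounded convex subset of $L_2(P)$. It is closed by Fatou's lemma, and hence weakly compact. The minimax theorem gives one $Q^\circ\in\WW(P)$ with $\E_{Q^\circ}g_\mu\le b_\mu+\beta/2$ for all $\mu$. Taking point masses for $\mu$ proves (O2). \qed

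\subsection{Proof of Theorem \ref{thm:dp}}
We use two samples of size $m$, and write $\xi=\sqrt{(k+\log(1/\delta))/m}$. Treating the common acceptance rate $r$ as part of the hypothesis makes the constraints linear in $Q$. For $\lambda\in[-1,1]^k$, define
\[
g(\lambda;f,r,z)=\lambda_a\big(f(x,a)-r\big)-\tfrac\eps2|\lambda_a|,
\]
where $f(x,a)$ is the acceptance probability. This is concave in $\lambda$, affine in $(f,r)$, and does not involve $y$.

For each $Q\in\WW$, take a near-optimal $f$ with gap at most $\eps$, and let $r$ be the midpoint of its largest and smallest rates. Then $\E_Qg\le0$ for every $\lambda$. So $\inf_{f,r}\{\err(f,Q)+\E_Qg\}\le V_\eps$. By the minimax theorem, for each $\lambda$ there is a pair $(f,r)$ with
\begin{equation}\label{eq:lag}
\err(f,Q)+\E_Qg(\lambda;f,r,z)\le V_\eps+\alpha/2\qquad\text{for all }Q\in\WW.
\end{equation}
To compute one, run Algorithm~\ref{alg:oracle} over the pairs $(h,r)\in\HH\times\{0,1\}$, with the single payoff $-(\one\{\hat y\ne y\}+g)/2$. For each $r$ this payoff is a table test, so the proof of Theorem~\ref{thm:oracle} applies unchanged. With $\beta=\alpha/8$, (O1) and (O2) imply \eqref{eq:lag}.

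\emph{First sample.} Start from $\lambda_1=0$. In round $t$, choose $(f_t,r_t)$ satisfying \eqref{eq:lag} for $\lambda_t$. Then take a projected supergradient ascent step of size $\sqrt{k/m}$ on $g(\cdot;f_t,r_t,z_t)$. The supergradients have Euclidean norm at most $3/2$ and the cube has radius $\sqrt k$, so the average regret is at most $2\sqrt{k/m}$. Apply the Azuma--Hoeffding inequality to the sequence $g(\lambda_t;f_t,r_t,z_t)$, and to $g(\lambda;f_t,r_t,z_t)$ for each $\lambda\in\{-1,0,1\}^k$. With probability at least $1-\delta/2$, the averages $\bar f$ and $\bar r$ satisfy
\[
\max_{\lambda\in\{-1,0,1\}^k}\E_Qg(\lambda;\bar f,\bar r,z)\le\frac1m\sum_t\E_Qg(\lambda_t;f_t,r_t,z)+O(\xi).
\]
Write $R_a=R_a(\bar f,Q)$ and $I=[\bar r-\eps/2,\bar r+\eps/2]$. The left side equals $\sum_aQ(a)\dist(R_a,I)$. Averaging \eqref{eq:lag} over the rounds gives
\begin{equation}\label{eq:pen}
\err(\bar f,Q)+\sum_aQ(a)\dist(R_a,I)\le V_\eps+\alpha/2+O(\xi).
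\end{equation}

\emph{Second sample.} Let $\hat Q(a)$ be the empirical mass of group $a$, and $\hat R_a$ the empirical mean of $\bar f$ on it. Set $\hat R_a=\bar r$ for unseen groups, and $e_a=|R_a-\hat R_a|$. Then
\[
Q(a)e_a\le|Q(a)R_a-\hat Q(a)\hat R_a|+|Q(a)-\hat Q(a)| .
\]
Hoeffding's inequality and a union bound over sign vectors give $\sum_aQ(a)e_a=O(\xi)$ with probability at least $1-\delta/2$.

Let $t_a$ be the point of $I$ nearest to $\hat R_a$. If $\hat R_a>t_a$, override group $a$ by $0$ with probability $1-t_a/\hat R_a$. If $\hat R_a<t_a$, override it by $1$ with probability $(t_a-\hat R_a)/(1-\hat R_a)$. The new rate $R'_a$ is an affine function of $R_a$ with slope in $[0,1]$, and it equals $t_a$ when $R_a=\hat R_a$. Hence $|R'_a-t_a|\le e_a$, and the violation is $O(\xi)$.

The override changes predictions in one direction only. So it changes a fraction $|R'_a-R_a|\le\dist(R_a,I)+3e_a$ of the predictions in group $a$. By \eqref{eq:pen}, the final error is at most $V_\eps+\alpha/2+O(\xi)$. Choose $m$ so that both $O(\xi)$ terms are at most $\alpha/2$. \qed

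\subsection{Proof of Theorem \ref{thm:fixed}}
Under $P$ and within group $a$, let $p_a$ be the mean of $y$, let $R_a$ be the mean of the acceptance probability $f$, and let $C_a$ be their covariance. The error in group $a$ is
\[
\err_a=p_a+R_a(1-2p_a)-2C_a .
\]

\emph{Part (a).} Use the densities $1\pm\rho(y-p_a)$ on group $a$, and $1$ elsewhere. They move $R_a$ to $R_a\pm\rho C_a$ and leave the other rates unchanged. So $|R_a-R_b|+\rho|C_a|\le\eps$ for all $b\ne a$. It follows that $|R_a-R_1|+\rho|C_a|\le\eps$ for every $a$, including $a=1$. Hence $\err_a\ge p_a+R_1(1-2p_a)-2\eps/\rho$. Average over the groups and use $p+R_1(1-2p)\ge\min\{p,1-p\}$.

\emph{Part (b).} Let $\eta=P(y=1\mid x,a)$ and $D_a=C_a/p_a$. The true positive rate is $T_a=R_a+D_a$, so $\err_a=p_a+T_a(1-2p_a)-D_a$. Use the densities $1\pm\rho\kappa\,y(\eta-p_a)/\eta$ on group $a$, and $1$ elsewhere. They lie in $[1-\rho,1+\rho]$, preserve the law of $(a,y)$, and move $T_a$ to $T_a\pm\rho\kappa D_a$. As before, $|T_a-T_1|+\rho\kappa|D_a|\le\eps$ for every $a$. Hence $\err_a\ge p_a+T_1(1-2p_a)-\eps/(\kappa\rho)$, and we average again. \qed

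\subsection{Proof of Theorem \ref{thm:lower}}
Put $K=\lfloor k/2\rfloor\ge k/3$. For (a) and (b), we first give each hypothesis a signature that no mixture of the others can imitate. Let $a$ be uniform on $[k]$, and let $S$ be independent and uniform on $[0,1)$.

\begin{lemma}\label{lem:sign}
For small $\alpha$, there are predictors $g_i(S,a)$ and tests $v_i(a,\hat y)$ in $\UU$, indexed by $i\in[M]\times\{+,-\}$, such that
\[
\E\,v_i(a,g_i(S,a))-\E\,v_i(a,g_{i'}(S,a))\ge8\alpha\qquad\text{whenever }i'\ne i.
\]
Here $\ln M=\Omega(k\log(1/\alpha))$ for tables, and $\ln M=\Omega(k/\alpha)$ for scores.
\end{lemma}
\begin{proof}
For tables, let $L=\lfloor(6\alpha)^{-1/2}\rfloor$. A Hamming ball of radius $K/2$ in $\mathbb Z_L^K$ has at most $2^KL^{K/2}$ points. A greedy choice therefore gives at least $(\sqrt L/2)^K$ words at pairwise distance at least $K/2$. For a word $c$, put $\psi_c(2l-1)=\cos(2\pi c_l/L)$ and $\psi_c(2l)=\sin(2\pi c_l/L)$, and put $\psi_c(k)=0$ if $k$ is odd. Let $g_c=\one\{S<(1+\psi_c(a))/2\}$ and $v_c=(2\hat y-1)\psi_c(a)$. For distinct words, the difference in the lemma is
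\[
\frac1k\sum_{l=1}^K\Big(1-\cos\frac{2\pi(c_l-c'_l)}{L}\Big)\ge\frac{K}{2k}\cdot\frac8{L^2}\ge8\alpha .
\]

For scores, let $L=\lfloor1/(64\alpha)\rfloor$. A greedy choice and Hoeffding's inequality give at least $e^{kL/8}$ words $c\in\{0,1\}^{[k]\times[L]}$ at pairwise relative distance at least $1/4$. For $S\in[\frac{l-1}L,\frac lL)$, let $g_c(S,a)=(2l-2+c_{a,l})/(2L)$. On the grid $\{0,\frac1{2L},\dots,\frac{2L-1}{2L}\}$, let $v_c(a,\cdot)$ equal $\frac1{4L}$ at the values taken by $g_c(\cdot,a)$, and $-\frac1{4L}$ at the other points. This extends to a $1$-Lipschitz test. The difference in the lemma is the relative distance divided by $2L$, which is at least $8\alpha$.

In both cases, keep an even number $2M$ of the words, discarding at most one.
\end{proof}

\emph{Parts (a) and (b).} Under $P$, let $a$, $S$, $y$ and $\omega\in\{\pm1\}^M$ be independent and uniform, and let $x=(S,\omega,y)$. Put $\rho=20\alpha$ and $Q_j=(1+\rho\omega_j)P$. Let $\WW$ consist of the mixtures $Q_\mu=\sum_j\mu_jQ_j$. All of them give $(a,S,y)$ the same law. For $i=(j,\pm)$, the hypothesis $h_i$ predicts $g_i(S,a)$ if $y=0$, and $\one\{\omega_j=1\}$ if $y=1$. Let $\HH$ be the set of these hypotheses. Each criterion
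\[
F_j=\{\tau(h_{j,+},Q_\mu):\mu_j\ge\tfrac12\}\ \cup\ \{\tau(h_{j,-},Q_\mu):\mu_j\le\tfrac12\}
\]
is attainable, and the distance to it is attained by compactness.

Let the true distribution be $Q_J$. Suppose that $\tau(f,Q_J)$ is within $\alpha$ of a member $\tau(h_i,Q_\mu)$ of $F_j$. The test $(1-y)v_i$ and Lemma~\ref{lem:sign} give $4\alpha(1-f(h_i))\le\alpha$. So $f$ puts weight at least $3/4$ on $h_i$.

Let $\nu=f(h_{J,+})+f(h_{J,-})$. The test $y\hat y$ has mean $(1+\rho\nu)/4$ under $\tau(f,Q_J)$, and mean $(1+\rho\mu_j)/4$ under $\tau(h_i,Q_\mu)$. So $|\nu-\mu_j|\le4\alpha/\rho=1/5$. If $j=J$, then $\nu\ge3/4$, so $\mu_j>1/2$ and $i=(j,+)$. If $j\ne J$, then $\nu\le1/4$, so $\mu_j<1/2$ and $i=(j,-)$.

An $\alpha$-universal learner therefore identifies $J$ with probability at least $2/3$: it is the only $j$ for which $f_{F_j}$ puts most of its weight on $h_{j,+}$. For uniform $J$, the mutual information between $J$ and the sample is at most $m\max_j\mathrm{KL}(Q_j\|P)\le m\rho^2$. Fano's inequality gives $m\rho^2\ge\frac23\ln M-\ln2$, which proves both parts.

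\emph{Part (c).} Let $a$ be uniform on $[2K]$, let $x=y$, and let $\HH$ consist of all binary functions of $(x,a)$. Put $\zeta=20\alpha$, and assume $\alpha\le1/3200$. For $\sigma\in[-1,1]^K$, let $Q_\sigma$ have base rate $\frac12+\sigma_l\zeta$ in group $2l-1$ and $\frac12-\sigma_l\zeta$ in group $2l$. These distributions form a convex set $\WW\subseteq\WW_{2\zeta}(Q_0)$. Overriding the perfect classifier to rate $1/2$ shows that $V_0\le\zeta$.

Fix $\sigma\in\{\pm1\}^K$, and suppose that $f$ meets the guarantee on $Q_\sigma$. In terms of its acceptance probabilities, put $e_a=1-f(1,a)+f(0,a)$ and $c_a=(f(1,a)+f(0,a))/2$. The error in group $a$ is at least $e_a/4$, so the $e_a$ average to at most $4(\zeta+\alpha)\le8\zeta$. Moreover,
\[
R_{2l-1}-R_{2l}=c_{2l-1}-c_{2l}+\sigma_l\zeta\,(2-e_{2l-1}-e_{2l}),
\]
and $\viol_0(f,Q_\sigma)\le\alpha$ implies $\frac1K\sum_l|R_{2l-1}-R_{2l}|\le2\alpha$. The estimates $\hat\sigma_l=(c_{2l}-c_{2l-1})/(2\zeta)$ depend only on $f$, and they satisfy
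\[
\frac1K\sum_l|\hat\sigma_l-\sigma_l|\le\frac\alpha\zeta+8\zeta\le\frac1{10}.
\]
So for every $\sigma$, the expected fraction of wrong signs is at most $\frac23\cdot\frac1{10}+\frac13=\frac25$.

By Assouad's lemma \cite[Theorem~2.12]{Tsy09}, this fraction is at least $(1-t)/2$ for some $\sigma$, where $t$ is the largest total variation distance between $Q_\sigma^m$ and $Q_{\sigma'}^m$ over sign vectors that differ in one coordinate. Hence $t\ge1/5$. Such pairs have $\mathrm{KL}(Q_\sigma\|Q_{\sigma'})=O(\zeta^2/K)$, so Pinsker's inequality gives $m=\Omega(K/\zeta^2)=\Omega(k/\alpha^2)$. \qed

\end{document}
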